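# Approximating Latin Square Extensions by Counting Lines

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar, Russell and Sundaram showed that one can add to a partial latin square, in polynomial time, at least half of the largest possible number of entries. We give a short proof of this theorem that uses no matchings, solves no linear program and quotes no outside result. The algorithm is the known local search that trades one entry for two. We condense its usual analysis into one inequality about a single entry, which holds whether or not the current solution is locally optimal. Summing this inequality gives the factor 1/2, both against the optimum and against the linear relaxation. On an $n\times n$ square the algorithm runs in time $O(n^3)$, compared with $O(n^{3.5})$ for the original.

## 1 Motivation

### 1.1 The Extension Problem

A *partial latin square* (PLS) is an $n\times n$ array in which some cells hold a color from $[n]=\{1,\dots,n\}$, and no color is repeated in a row or a column. Such an array describes an optical router, with rows as input ports, columns as output ports and colors as wavelengths [2]. Filling an empty cell adds a connection without disturbing those already in place.

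**Definition 1** *The* Partial Latin Square Extension Problem (PLSE) *asks us to color as many empty cells of a given PLS as possible, so that the result is still a PLS.*

Only the added entries count toward the value of a solution.

### 1.2 Why Another Proof?

Kumar, Russell and Sundaram [15] proved that filling cells greedily achieves a factor of 1/3 in time $O(n^3)$. That proof is a bare count. Their main theorem raises the factor to 1/2, but requires an algorithm for maximum matchings. We obtain the factor 1/2 by a bare count as well, and within the time bound of the greedy algorithm.

## 2 Previous Work

Colbourn [5] showed that it is **NP**-complete to decide whether every empty cell can be filled. The paper [15] contains two 1/2-approximation algorithms. The first alternates linear programs with weighted matchings, and is analyzed against the linear relaxation. The second calls the Hopcroft–Karp algorithm [12] once per color and takes time $O(n^{3.5})$.

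Better factors are known, with longer proofs. Gomes, Regis and Shmoys [8] obtained $1-1/e$ by randomized rounding. Hajirasouliha, Jowhari, Kumar and Sundaram [9] obtained $2/3-\varepsilon$ from the set packing theorem of Hurkens and Schrijver [13]. The set packing algorithms of Cygan [6] and of Fürer and Yu [7] give $3/4-\varepsilon$.

The work closest to ours concerns one-for-two exchanges. That these achieve 1/2 is a special case of [13], with a well-known direct proof (see also Halldórsson [10]). One classifies the members of an optimal solution by their number of conflicts with a local optimum, excludes those with none, bounds those with one, and double counts the conflicts. Haraguchi [11] implements this search for PLSE in time $O(n^4)$, quoting [9, 13] for the factor. We take from him the picture of lines in a cube and the use of counters on lines. Keeping a list of the places where a move may be available is an idea found in Andrade, Resende and Werneck [1].

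The bound against the relaxation also has precedents. Krivelevich [14] proved a factor of 2 between fractional and integral triangle packings, and Chan and Lau [4] gave a rounding algorithm with this factor for 3-dimensional matching. Chalermsook, Khuller, Sukprasert and Uniyal [3] derive fractional covers from locally optimal triangle packings. Our occupied open lines correspond to their base edges, and the weights $1,\frac12,\frac12$ implicit in our count are one case of their charging scheme.

Thus neither the factor nor the moves are new. Our contribution is the form of the argument. Compared with [15], it removes the matching and linear programming machinery altogether. Compared with the direct exchange proof, it is a streamlining of the same idea, and the saving is smaller. The optimal solution is never classified and never takes part in an exchange; it is only summed over. For this reason the same lines prove the fractional bound.

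Section 3 sets up the notation and proves the inequality. Section 4 gives the algorithm and its analysis, and Section 5 raises a question.

## 3 Preliminaries

### 3.1 Definitions and Notations

Assume $n\ge 2$, the case $n=1$ being trivial. Write the entry "color $k$ in cell $(i,j)$" as the point $(i,j,k)$ of the cube $[n]^3$. A *line* is a set of $n$ points obtained by fixing two coordinates and varying the third. Each point lies on three lines, and a PLS is precisely a set of points with at most one on each line.

Fix the input PLS $L$. A point is a *candidate* if none of its three lines meets $L$. A *solution* is a PLS consisting of candidates, so the solutions are exactly the sets of entries that can be added to $L$. As in [15], $L^\perp$ denotes a largest solution.

**Definition 2** *Let $A$ be a solution. A line is* occupied *if it contains a point of $A$, and* vacant *otherwise. A* witness *for a line is a candidate on that line whose other two lines are vacant. A line is* open *if it has a witness.*

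An open line may be either vacant or occupied. There are exactly $3|A|$ occupied lines.

### 3.2 A Combinatorial Lemma

**Lemma 1** *For every solution $A$ and every candidate $t$,*
$$\#\{\text{occupied lines through } t\}+\#\{\text{open lines through } t\}\ \ge\ 2. \tag{1}$$

**Proof:** If $t$ lies on no occupied line, it is a witness for all three of its lines. If it lies on exactly one, it is a witness for that line, which is then counted in both terms. Otherwise the first term is at least 2. $\square$

## 4 An Approximation Algorithm Based on Open Lines

### 4.1 The Algorithm and Its Guarantee

Lemma 1 suggests looking for a solution with few open lines.

EXCHANGE:

1. Set $A:=\emptyset$.
2. While either of the following moves is available, make one.
   - *Add.* If a vacant line is open, insert a witness for it into $A$.
   - *Split.* If a point $a\in A$ lies on two open lines, replace $a$ by two witnesses, one for each of these lines.
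3. Return $A$.

**Lemma 2** EXCHANGE *stops after at most $n^2$ moves and returns a solution $A$ with at most $|A|$ open lines.*

**Proof:** An Add inserts a candidate whose three lines are vacant. In a Split, all lines through the two witnesses are vacant once $a$ is removed. Neither witness is $a$, whose lines were all occupied. So they differ from $a$ in one coordinate each, and from each other in two, and hence share no line. Each move therefore yields a solution with one more point, and no solution has more than $n^2$ points.

At the end every open line contains a point of $A$, since no Add is available. No two open lines contain the same point of $A$, since no Split is available. $\square$

Let $A$ be the output, and sum (1) over all $t\in L^\perp$. A line contains at most one such $t$, so
$$2|L^\perp|\ \le\ \#\{\text{occupied lines}\}+\#\{\text{open lines}\}\ \le\ 3|A|+|A|.$$
Each move can be found by inspecting the $3n^2$ lines. We have therefore proved the main theorem of [15].

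**Theorem 3** EXCHANGE *is a deterministic polynomial-time $\frac12$-approximation algorithm for PLSE.*

The worst-case example for the matching algorithm in [15], shown in Figure 1, is also tight for EXCHANGE. The square on the left has twelve candidates, and eight of them complete it (right). Four Adds may instead insert the other four (middle). Each candidate off the diagonal then lies on two occupied lines, so the only open lines are the four corresponding to the diagonal cells. No move is available.

$$
\begin{array}{|c|c|c|c|}\hline
 &2&3& \\\hline 2& & &1\\\hline 3& & &2\\\hline &1&2& \\\hline
\end{array}
\qquad
\begin{array}{|c|c|c|c|}\hline
\mathbf4&2&3& \\\hline 2&\mathbf4& &1\\\hline 3& &\mathbf4&2\\\hline &1&2&\mathbf4\\\hline
\end{array}
\qquad
\begin{array}{|c|c|c|c|}\hline
\mathbf1&2&3&\mathbf4\\\hline 2&\mathbf3&\mathbf4&1\\\hline 3&\mathbf4&\mathbf1&2\\\hline \mathbf4&1&2&\mathbf3\\\hline
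\end{array}
$$

Figure 1: An input, a possible output, and a completion

The next two subsections recover the remaining features of the two algorithms of [15]. Theorem 3 depends on neither.

### 4.2 Comparison with the Linear Relaxation

The relaxation in [15] assigns a weight $x_t\ge0$ to each point $t$. Points of $L$ have weight 1, and each line has total weight at most 1. Let $\phi_L$ be the largest possible total weight.

**Corollary 4** *The output of* EXCHANGE *satisfies $|A|\ge\frac12(\phi_L-|L|)$.*

**Proof:** Let $x$ be optimal. Outside $L$, only candidates can have positive weight, so their weights total $\phi_L-|L|$. Multiply (1) by $x_t$ and sum over the candidates. Each line has weight at most 1, so $2(\phi_L-|L|)\le 3|A|+|A|$. $\square$

### 4.3 Running Time

We use the usual model, in which an operation on $O(\log n)$-bit words takes constant time.

**Lemma 5** EXCHANGE *can be implemented in time $O(n^3)$.*

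**Proof:** Mark the lines that meet $L$ and tabulate the candidates. For each line, store its point of $A$, if any, and its number of witnesses. Keep one list of the vacant open lines and another of the points of $A$ on at least two open lines. The lists are doubly linked, and each member stores its position. Initializing all this takes time $O(n^3)$.

The lists supply an available move, or show that there is none, in constant time. The witnesses for the move are found by scanning at most two lines. The move then inserts or deletes at most three points.

Inserting or deleting a point $t$ changes the occupancy of only the three lines through $t$. Hence only the $3n-2$ points on these lines can start or stop being witnesses. For each of these points, subtract its contributions to the counters of its three lines before the change, and add its new contributions afterward. This touches $O(n)$ lines. List membership can change only for those lines, for the points of $A$ on them, and for $t$, and each is rechecked in constant time.

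A move thus costs $O(n)$, and there are at most $n^2$ moves. $\square$

## 5 Further Work

The proof of Theorem 3 uses no property of the set of candidates. It applies unchanged if each cell also has its own list of permitted colors from $[n]$.

Larger exchanges give larger factors [9, 11]. We would like to know whether some factor above 1/2 also follows from an inequality about a single candidate, with a proof as short as that of Lemma 1.
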